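# Trained Generative Random Forests Can Be Robust to Missing Data yet Have No Small Sum-of-Squares Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative inference accepts a classification only if it survives every imputation of the missing features. The test is tractable for one class-factorized generative tree, and the known hardness results for forests concern specially constructed models. We prove an unconditional lower bound for forests produced by ordinary training. Take i.i.d. records with $n$ uniform binary features and noisy labels. Grow up to $n^{c\log n}$ unpruned trees with uniform leaf densities on polynomial-size samples, using any splitting rule and $n^{o(1)}$ random candidate features per node. Let test features go missing independently, each with at least constant probability. Then, with high probability, every proof of dominance by branching on features and sum-of-squares bounding needs degree $n^{1-\varepsilon}$ or $2^{n^{1-\varepsilon}}$ branches. We exhibit polynomial-size subsampled forests of this kind for which every test instance is nevertheless robust. The order $\log n$ in the exponent of the number of trees is optimal.

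**Keywords:** generative random forests · missing data · conservative inference rule · sum of squares · average-case complexity.

## 1 Introduction

This work shows that a broad family of methods for certifying robustness to missing values fails on forests learned from random data.

When features are missing not at random (MNAR), marginalizing them out can bias a classifier. The conservative inference rule (CIR) discards a class only if another class is more probable under every imputation [16]. Villanueva Llerena, Mauá and Antonucci [14] applied this rule to Generative Random Forests (GeFs) [7]. They gave a linear-time recursion for class-factorized, tree-shaped, deterministic circuits, such as a single generative tree, and proved coNP-completeness without class-factorization. For non-deterministic circuits, which include mixtures of trees, they proposed the recursion as a heuristic.

There are natural ways to strengthen that heuristic. One can optimize over several trees jointly [6], solve a convex relaxation, or branch on features as in mixed-integer programming [10]. Worst-case hardness of verifying tree ensembles is well known [3, 8, 10], and has motivated learners that produce easily verified ensembles [5]. The reductions, however, write a formula into the trees. They leave open that a modestly stronger method recovers nearly all robust classifications of a *trained* forest.

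We show that methods of this kind do not. Theorem 1 gives a nearly exponential lower bound for branching on features combined with sum-of-squares relaxations. It assumes uniform features, noisy labels, uniform leaf densities and a constant rate of missingness. It holds for every such target and every splitting rule, with bootstrap samples or subsamples, and also for majority voting. Theorem 2 gives subsampled forests to which the bound applies although they are robust. In one example the exact CIR finds all instances robust, while these methods, run in polynomial time, certify a vanishing fraction. Theorem 3 shows that the permitted number of trees is optimal up to the constant in the exponent.

The proof uses the lower bound of Kothari, Mori, O'Donnell and Witmer [11] for expanding systems of constraints that support locally uniform distributions. Trained trees do not come in that form. They share their data, choose their splits greedily, and can each test every feature. Our contribution is to find such a system inside the forest, among the leaves that fit label noise. We also use a moment argument due to Austrin and Håstad [2], and Theorem 3 is an elementary instance of refutation by Fourier expansion [1].

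The closest result in spirit is that of Goldwasser, Kim, Vaikuntanathan and Zamir [9], whose undetectable backdoors obstruct robustness certification for random-feature networks under computational assumptions. We know of no earlier lower bound on certification for forests trained on i.i.d. data.

## 2 Generative Random Forests and Certificates

The features $\mathbf X=(X_1,\dots,X_n)$ and the target $Y$ take values $\pm1$. Logarithms are in base 2, and $n$ is taken sufficiently large. An event holds *with high probability* (w.h.p.) if its probability tends to 1 with $n$. We identify functions on the cube with multilinear polynomials, and write $\chi_S(\mathbf x)=\prod_{j\in S}x_j$.

**Training.** A forest of $T$ trees is grown from $N$ records in the manner of Breiman [4]. Each tree independently draws a uniform sample of $a$ records, with or without replacement. The bootstrap is the case $a=N$ with replacement.

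With *unrestricted splits*, a feature is admissible at a node if it is not constant on the sampled records there. With *balanced splits*, a common regularity condition [15], it must send at least a quarter of the distinct records to each side. A node is a leaf if its records all have one class or no feature is admissible. Otherwise $q$ candidates are drawn independently and uniformly from the admissible features, and a *splitting rule* picks one of them. The rule may depend arbitrarily on the sample, the path to the node and fresh random bits. The Gini and entropy criteria are examples.

**The circuit.** We use maximum likelihood weights and a uniform feature density on each leaf. This is the class-factorized model of the consistency theorem in [7, Theorem 2]. Let $\mathbf x$ reach a leaf $\ell$ of depth $|\ell|$ in tree $t$, and let $N_{\ell,y}$ count the sampled records of class $y$ in $\ell$, with multiplicity. Then $\mathtt M_t(y,\mathbf x)=2^{|\ell|-n}N_{\ell,y}/a$, and the GeF is the mixture $\mathtt M=\frac1T\sum_t\mathtt M_t$. Define the scaled margins

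$$
g_t(\mathbf x)=2^{|\ell|}\,\frac{N_{\ell,1}-N_{\ell,-1}}{a},\qquad G=\frac1T\sum_{t=1}^T g_t. \tag{1}
$$

For an observation $\mathbf o$ with completions $\mathbf u$, the robustness index of [14] is

$$
\delta_{\mathtt M,\mathbf o}(y,-y)=\min_{\mathbf u}\,[\mathtt M(y,\mathbf o,\mathbf u)-\mathtt M(-y,\mathbf o,\mathbf u)]=2^{-n}\min_{\mathbf u}\,yG(\mathbf o,\mathbf u). \tag{2}
$$

If it is positive, then $y$ *dominates*, the CIR returns $y$ alone, and the instance is *robust*.

**Certificates.** A *$(D,L)$-certificate for $y$* is a binary search tree that branches on missing features and has at most $L$ terminal nodes. At each terminal node, the function $yG(\mathbf o,\cdot)$, with the branching values substituted, must be a sum of squares of polynomials of degree at most $D/2$. Such a certificate proves $\delta_{\mathtt M,\mathbf o}(y,-y)\ge0$.

For example, let the trees have depth at most $d$. A leaf indicator is its own square and has degree at most $d$. Hence $yg_t(\mathbf o,\cdot)$ minus its minimum is a sum of such squares. If we compute the index of each tree and combine the values by a minimum, as in [14], or by an average, then any positive answer yields a $(2d,1)$-certificate. Optimizing exactly over groups of $m$ trees yields $(2md,1)$-certificates. Enumerating all imputations yields $(0,2^n)$-certificates.

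## 3 Limits of Tractable Conservative Inference

Fix constants $\eta\in(0,1/2)$, $\rho\in(0,1]$ and $A\ge1$. We make three assumptions.

- **(A1)** The records are i.i.d., $\mathbf X$ is uniform, and $P(Y=y\mid\mathbf x)\ge\eta$ for all $y$ and $\mathbf x$.
- **(A2)** We have $n\le a\le\min\{N,n^A\}$. Either splits are unrestricted and $q=n^{o(1)}$, or splits are balanced and $q\le\sqrt n$.
- **(A3)** The observation $\mathbf o$ is obtained from an arbitrary fixed point $\mathbf x^*$ by deleting each feature $j$ with probability $\rho_j\ge\rho$. Deletions are independent of each other and of training.

Assumption (A2) covers Breiman's choice $q=\lfloor\log n\rfloor+1$, and the usual choice $q=\lfloor\sqrt n\rfloor$ when splits are balanced. Our bounds are uniform in $\mathbf x^*$ and the $\rho_j$. The deletion probabilities may therefore depend on the complete test record, so the process can be MNAR.

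**Theorem 1.** *Assume (A1)–(A3). For every $\varepsilon>0$ there is $c>0$ such that, if $T\le n^{c\log n}$, then w.h.p. neither class has a $(D,L)$-certificate with*

$$
D+\log L\le n^{1-\varepsilon}/q .
$$

*The same holds for majority voting, that is, with each $g_t$ replaced by its sign.*

For $q=n^{o(1)}$, the bound matches enumeration up to an arbitrarily small power of $n$ in the exponent.

The proof is deferred to the appendix. It selects a few leaves of a prescribed class in each tree, and shows that in almost every tree they support an $\Omega(\log n)$-wise uniform distribution of imputations. Random candidates make the selected paths of different trees overlap little. The relaxation then cannot exclude that almost all trees predict the prescribed class at once.

All our results need some control of the shape of a trained tree. For a constant $\beta\in(0,1)$, put

$$
h=\lfloor\log(a/\log^5n)\rfloor,\qquad k=\lceil\beta\log n\rceil,\qquad d=h+k,\qquad \kappa=3q/n .
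$$

Call a sample *regular* if it satisfies both conditions below.

1. Every subcube of codimension $h$ contains records of both classes, and at most $\log^8n$ records counted with multiplicity.
2. Every subcube of codimension at most $d$ that contains two distinct records has at least $n/3$ admissible features.

Given a regular sample, we can expose the nodes of depth at most $d$ in any top-down order. Whatever has been exposed before,

$$
\Pr[\text{the next node tests feature }j]\le\kappa\quad\text{for every }j. \tag{3}
$$

Call a tree *regular* if its sample is regular and its depth is at most $d$. Its leaves are then nonempty, contain one class each, and have depth greater than $h$. Since $\log^5n\le a2^{-h}<2\log^5n$, a regular tree satisfies

$$
n^{-\beta}\le|g_t(\mathbf x)|\le n^{2\beta}\quad\text{for all }\mathbf x. \tag{4}
$$

**Lemma 1.** *Under (A1) and (A2), for every fixed $\beta$, a tree is regular with probability $1-n^{-\Omega(\log n)}$.*

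*Proof.* Some record is drawn at least $j$ times with probability at most $N\binom ajN^{-j}\le a/j!$. We may thus fix the sampled indices and assume that no multiplicity exceeds $\log^2n$. The distinct records are i.i.d., and their number is between $a/\log^2n$ and $a$.

A subcube of codimension $h$ misses a given class with probability at most $e^{-\eta\log^3n}$. By the Chernoff bound, it holds more than $\log^6n$ distinct records with probability at most $2^{-\log^6n}$.

Next, fix a subcube of codimension at most $d$, and condition on which $m\ge2$ distinct records lie in it. Each free feature independently gives a balanced split with probability at least $1/2$. This follows from Chebyshev's inequality for $m\ge8$ and by inspection for $m<8$. So fewer than $n/3$ features are admissible with probability $e^{-\Omega(n)}$. There are $2^{O(\log^2n)}$ subcubes to consider, so the sample is regular with the required probability.

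With balanced splits, the depth is now $h+O(\log\log n)\le d$. For unrestricted splits, fix a sequence of $h+j$ distinct features with values. If it is a path of the tree, then for each $i\le j$ some record first leaves it at step $h+i$. These $j$ records are distinct. The sample contains such records with probability at most

$$
\prod_{i=1}^j a2^{-h-i}\le(2\log^5n)^j\,2^{-j^2/2}. \tag{5}
$$

Take $j=k$. Given a regular sample, (3) shows that the sequence is a path with probability at most $\kappa^d$. Summing over at most $(2n)^d$ sequences gives

$$
(6q)^d(2\log^5n)^k\,2^{-k^2/2}=n^{-\Omega(\log n)},
$$

because $d=O(\log n)$ and $\log q=o(\log n)$. □

## 4 Robust Forests

The absence of a certificate matters when the instance is in fact robust. We now show that subsampling produces such instances. Assume (A1) and (A2).

**Concentration.** Let $g_t^\circ=g_t$ if tree $t$ is regular and $g_t^\circ=0$ otherwise, and let $G^\circ$ be the average of the $g_t^\circ$. By Lemma 1, w.h.p. $G=G^\circ$ when $T\le n^{c\log n}$ and $c$ is small.

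Given the dataset, the values $g_t^\circ(\mathbf x)$ are i.i.d. and bounded by $n^{2\beta}$ in absolute value. Replacing one record changes their conditional mean by at most $2n^{2\beta}a/N$, since that record is sampled with probability at most $a/N$. Put $Z=\min\{T,N/a^2\}$. Hoeffding's inequality over the trees and McDiarmid's inequality [12] over the records give

$$
\Pr\Big[\max_{\mathbf x}|G^\circ(\mathbf x)-\mathbb E g_1^\circ(\mathbf x)|>2\lambda\Big]\le 2^{n+2}\exp\Big(-\frac{\lambda^2Z}{2n^{4\beta}}\Big). \tag{6}
$$

**Irrelevant features.** Let $Y$ be independent of $\mathbf X$, with $P(Y=1)=1-\eta$. Suppose the rule is *sign-invariant*: interchanging the two values of a feature throughout does not affect its choices. The Gini and entropy criteria, with random tie-breaking, have this property.

By symmetry, $\mathbb Eg_1^\circ(\mathbf x)$ does not depend on $\mathbf x$. By (1), the average of $g_1$ over the cube is the mean label in its sample, whatever the tree. Hence $\mathbb Eg_1^\circ(\mathbf x)=1-2\eta+o(1)$. If $Z\ge n^{1+\varepsilon}$, then (6) with $\beta=\varepsilon/5$ and $\lambda=(1-2\eta)/5$ shows that w.h.p. $G^\circ\ge(1-2\eta)/2$ everywhere.

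**A relevant feature.** Let $Y$ equal $X_1$, flipped independently with probability $\eta$. Take $q=1$ and sample without replacement. We can flip any $X_j$ with $j>1$, or flip $X_1$ and $Y$ together, without changing the distribution. Thus $\mathbb Eg_1^\circ(\mathbf x)=\gamma x_1$ for some $\gamma$.

The tree can be obtained by growing it without looking at labels, and then pruning at nodes with one class. The coefficient of $x_1$ in $g_1$ equals

$$
\frac1a\sum_{v}[\![v\text{ contains both classes}]\!]\sum_{i\in v}y_ix_{i1},
$$

where $v$ ranges over the nodes of the unpruned tree that test $X_1$, and $i$ over their records.

Condition on the features and the unpruned tree. Suppose the $m$ records of $v$ split into groups of sizes $r\ge1$ and $r+\Delta$, with $\Delta\ge0$. The inner sum has mean $(1-2\eta)m$. The two outcomes in which all labels agree contribute

$$
\Delta\,[\eta(1-\eta)]^r\,[(1-\eta)^\Delta-\eta^\Delta]\le(1-2\eta)m/4
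$$

to that mean. So the term for $v$ has mean at least $\frac34(1-2\eta)m$.

The root tests $X_1$ with probability at least $(1-o(1))/n$. The coefficient lies in $[-1,1]$, so discarding irregular trees changes its mean by $o(1/n)$. Therefore $\gamma\ge(1-2\eta)/(2n)$. If $Z\ge n^4$, then (6) with $\beta=1/5$ and $\lambda=(1-2\eta)/(10n)$ shows that w.h.p. $x_1G^\circ(\mathbf x)>0$ everywhere.

Combining the two examples with Theorem 1 proves the following.

**Theorem 2.** *Assume (A1)–(A3). For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold w.h.p. when $T\le n^{c\log n}$.*

*(a) Suppose $Y$ is independent of $\mathbf X$ with $P(Y=1)=1-\eta$, the rule is sign-invariant, and $\min\{T,N/a^2\}\ge n^{1+\varepsilon}$. Then class $1$ dominates at every observation.*

*(b) Suppose $Y$ is $X_1$ flipped with probability $\eta$, $q=1$, sampling is without replacement, and $\min\{T,N/a^2\}\ge n^4$. Then class $x_1$ dominates at every observation that includes $X_1$.*

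*In both cases, every $(D,L)$-certificate for the observation drawn in (A3) has $D+\log L>n^{1-\varepsilon}/q$.*

For instance, part (a) applies to $n^2$ Gini trees with $q=\lfloor\log n\rfloor+1$, each grown from $n$ out of $n^4$ records.

**Very large forests.** Return to the setting of part (a), but take $T=\lceil n^{(2A+3)\log n}\rceil$ and $N\ge T$. Write $G^\circ=\sum_{|S|\le d}c_S\chi_S$. Then $c_\emptyset\to1-2\eta$ in probability.

Every coefficient of $g_t^\circ$ lies in $[-1,1]$. By symmetry, the nonconstant ones have mean zero, even given the sampled indices. Two samples intersect with probability at most $a^2/N$, and disjoint samples give independent trees. Since $d\le(A+1)\log n$,

$$
\mathbb E\sum_{S\ne\emptyset}|c_S|\le(n+1)^d\sqrt{1/T+a^2/N}=o(1).
$$

Some trees may now be irregular. Let $d_t$ be the depth of tree $t$. Summing (5) over all $(2n)^{h+j}$ sequences gives $\Pr[d_t\ge h+j]\le2^{-j^2/4}$ for $j\ge C\log n$, with $C$ a large constant. Hence w.h.p. all depths are $O(\log n)$, and $\mathbb E4^{d_t}=n^{O(1)}$. By Cauchy–Schwarz and Lemma 1, the quantity $\frac1T\sum_{t\text{ irregular}}2^{d_t}$ has mean $o(1)$. Consequently, w.h.p.

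$$
G=\big(1-2\eta+o(1)\big)+\sum_{S\ne\emptyset}\big(|c_S|+c_S\chi_S\big)+\frac1T\sum_{t\text{ irregular}}\big(g_t+2^{d_t}\big),
$$

where the first term is a constant. Each term of the first sum is a nonnegative multiple of $(1\pm\chi_S)^2$. Each term of the second is a nonnegative combination of leaf indicators. Substituting any observation preserves this form, which proves that the range of $T$ in Theorem 1 is optimal up to the value of $c$.

**Theorem 3.** *Assume (A1) and (A2), with the target and rule of Theorem 2(a). If $T=\lceil n^{(2A+3)\log n}\rceil$ and $N\ge T$, then w.h.p. class $1$ has an $(O(\log n),1)$-certificate at every observation.*

## 5 Conclusion

We showed that tree-by-tree conservative inference can miss almost all robust instances of a trained GeF. Grouping trees, sum-of-squares relaxations and branching on features do not repair this at polynomial cost. The obstruction comes from two standard ingredients of random forests: leaves that fit noise, and randomly drawn candidate features.

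The results are asymptotic and concern the certificates of Section 2, so they do not exclude every efficient algorithm. Theorem 1 covers the bootstrap, but our robust examples use small subsamples. We leave open the cases of fitted leaf densities and of unrestricted splits with $q=\sqrt n$.

## Proof of Theorem 1

Decreasing $\varepsilon$ strengthens the claim, so assume $\varepsilon\le\min\{\rho,1/4\}$. Choose $\beta\le\varepsilon/100$ so small that $\rho^{-2k}\le n^{\varepsilon/100}$. Since $d=O(\log n)$, we can then choose a constant $\sigma>0$ such that $s=\lfloor\sigma\log n\rfloor$ satisfies

$$
144^s\le n^{\varepsilon/100},\qquad \Lambda:=\sum_{i\le3s}\binom di\le n^{\varepsilon/100}.
$$

Put

$$
b=\lceil n^{\varepsilon/4}\rceil,\qquad K=bd,\qquad H=n^{1-\varepsilon}/q,\qquad R=12\lceil2H\rceil .
$$

Then $\max\{s,d\}<K\le H$ and $R\le n/2$. Take $c<\varepsilon\sigma/6$ small enough that, by Lemma 1, w.h.p. all trees are regular.

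Fix a class $y$. We rule out certificates for $-y$, and a union bound covers both classes. Let $J$ be the set of missing features.

### Two tools

A distribution is *$s$-wise uniform* if every set of at most $s$ coordinates is uniform. For even $D$, a *pseudo-expectation of degree $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ on the cube, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le D/2$. A nonnegative function of at most $D/2$ variables is such a square, so its pseudo-expectation is nonnegative.

**Fact** (Kothari, Mori, O'Donnell and Witmer [11]). *Let $3\le s+1\le K\le R/2$ and $R\le n/2$. Let $V_t\subseteq[n]$ be sets of size at most $K$, each with an $s$-wise uniform distribution $\mu_t$ on $\{\pm1\}^{V_t}$. Suppose every set $I$ of at most $2R$ indices satisfies*

$$
\sum_{t\in I}|V_t|-\Big|\bigcup_{t\in I}V_t\Big|\le\frac{s|I|}2. \tag{7}
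$$

*Then some pseudo-expectation of degree $R/6$ has $\tilde{\mathbb E}[\![\mathbf u_{V_t}\notin\operatorname{supp}\mu_t]\!]=0$ for all $t$.*

This is the main theorem in the framework of [11, Section 2], with $\tau=s+1$, $\zeta=1/2$ and $\mathrm{SMALL}=R$. Its Plausibility Assumption concerns subgraphs of the incidence graph with $m\le2R$ constraint vertices, each of degree at least $\tau$. It requires that the number of edges minus the number of variable vertices be at most $(\tau-\zeta)m/2$. That difference is at most the left side of (7). Sets with $|V_t|\le s$ impose no constraint and can be dropped.

The second tool turns approximate uniformity into exact uniformity, by the method of [2]. For a finite nonnegative measure $\nu$ on $\{\pm1\}^J$, define

$$
W(\nu)=\sum_{S\subseteq J,\ |S|\le3s}\Big(\int\chi_S\,d\nu-[\![S=\emptyset]\!]\Big)^2 .
$$

**Lemma 2.** *If $W(\nu)\le144^{-s}/100$, then some $s$-wise uniform distribution is supported within $\operatorname{supp}\nu$.*

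*Proof.* Otherwise, the origin is outside the convex hull of the vectors $(\chi_S(\mathbf u))_{1\le|S|\le s}$ with $\mathbf u\in\operatorname{supp}\nu$. A separating hyperplane gives a polynomial $p$ of degree at most $s$ that is positive on $\operatorname{supp}\nu$, with $\mathbb Ep=0$ and $\mathbb Ep^2=1$ under the uniform distribution.

For $\deg f\le3s$, Cauchy–Schwarz gives $|\int f\,d\nu-\mathbb Ef|\le12^{-s}\|f\|_2/10$. Hypercontractivity states that $\|p\|_r\le(r-1)^{s/2}\|p\|_2$ for $r\ge2$ [13, Theorem 9.21]. Thus $\|p^2\|_2\le3^s$ and $\|p^3\|_2\le12^s$, and so

$$
\int p\,d\nu\le0.1\cdot12^{-s},\qquad\int p^2d\nu\ge0.9,\qquad\int p^3d\nu\le1.1\cdot12^s .
$$

Positivity of $p$ implies $(\int p^2d\nu)^2\le\int p\,d\nu\int p^3d\nu$, a contradiction. □

### Selecting leaves

Consider one tree and condition on a regular sample. Draw independent uniform points $\mathbf z^1,\dots,\mathbf z^b\in\{\pm1\}^n$, called probes. For each $i$, complete $\mathbf o$ with the values of $\mathbf z^i$ on $J$, and follow this completion to its node $w_i$ at depth $h$. From there, follow the first sampled record of class $y$ in $w_i$, stopping at a leaf or at depth $d$. Call the final node $\ell_i$. If the tree is regular, $\ell_i$ is a leaf of class $y$.

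Let $P_i$ be the set of features tested on the way to $w_i$, and $Q_i$ the set tested on the way from $w_i$ to $\ell_i$. These sets are disjoint, and $|Q_i|\le k$. Define

$$
V_t=J\cap\bigcup_{i\le b}(P_i\cup Q_i),\qquad
\omega_i=\frac{[\![Q_i\subseteq J]\!]}{\prod_{j\in Q_i}\rho_j},\qquad
\nu_t=\frac1b\sum_{i\le b}\omega_i\,\mathrm{Unif}(\ell_i).
$$

Here $\mathrm{Unif}(v)$ is the uniform distribution on the completions of $\mathbf o$ that reach node $v$. Such completions exist for $\ell_i$ whenever $\omega_i>0$, and terms with $\omega_i=0$ are omitted. Note that $|V_t|\le K$.

**Lemma 3.** *Given a regular sample, $\mathbb EW(\nu_t)\le8\Lambda\rho^{-2k}n^{-\varepsilon/4}$, where the expectation is over the tree, the probes and $J$.*

*Proof.* Represent a measure by its vector of moments $\int\chi_S$, indexed by $S\subseteq[n]$ with $|S|\le3s$, with entry zero when $S\not\subseteq J$. Let $\phi_i$ represent $\mathrm{Unif}(w_i)$, and let $\psi_i$ represent $\omega_i\mathrm{Unif}(\ell_i)-\mathrm{Unif}(w_i)$. Let $\phi_0$ represent the uniform distribution. Then

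$$
W(\nu_t)\le2\Big\|\frac1b\sum_{i=1}^b\phi_i-\phi_0\Big\|^2+2\Big\|\frac1b\sum_{i=1}^b\psi_i\Big\|^2. \tag{8}
$$

Both $\phi_i$ and $\psi_i$ vanish outside the at most $\Lambda$ indices $S\subseteq P_i\cup Q_i$. Their entries are bounded in absolute value by $1$ and $\rho^{-k}$, respectively. Given the tree and $J$, the $\phi_i$ are i.i.d. with mean $\phi_0$. The first squared norm in (8) therefore has mean at most $\Lambda/b$.

For $i\ne j$, let $\mathcal E$ be the event $Q_i\cap(P_j\cup Q_j)=\emptyset$. On $\mathcal E$,

$$
\langle\psi_i,\psi_j\rangle=(\omega_i-1)\langle\phi_i,\psi_j\rangle .
$$

Fix the tree and the probes. Walk to $w_i$ and to $\ell_j$, revealing only whether the features met on these walks are missing. This determines $Q_i$, $\mathcal E$, $\phi_i$ and $\psi_j$. On $\mathcal E$, no feature of $Q_i$ has been revealed, so $\omega_i$ has conditional mean 1. Thus $\mathcal E$ contributes zero to $\mathbb E\langle\psi_i,\psi_j\rangle$.

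If $\mathcal E$ fails, then either $w_i=w_j$, or two different nodes on the two paths test the same feature. Given the tree, each step of the common path meets a new feature. That feature is missing and separates the probes with probability at least $\rho/2$. Since $a\ge n$, we get $\Pr[w_i=w_j]\le(1-\rho/2)^h\le n^{-\rho/2}$. For the other case, fix $J$ and the probes, and expose the at most $2d$ splits on the two paths. By (3), a feature repeats with probability at most $2d^2\kappa$.

Including the diagonal terms, the second squared norm in (8) has mean at most

$$
\Lambda\rho^{-2k}\big(1/b+n^{-\rho/2}+2d^2\kappa\big).
$$

Each of the three terms in parentheses is at most $n^{-\varepsilon/4}$, and the claim follows. □

Call a tree *good* if it is regular and $W(\nu_t)\le144^{-s}/100$. By Lemmas 1 and 3, Markov's inequality and our choice of constants, a tree fails to be good with probability at most $n^{-\varepsilon/5}$. A second application of Markov's inequality shows that w.h.p. all but a fraction $n^{-\varepsilon/10}$ of the trees are good. This step needs no independence between trees.

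### Overlap between trees

Condition on the dataset, on regular samples for all trees, on $J$ and on all probes. Fix a set $I$ of $m\le2R$ trees. Expose the at most $mK$ splits on their selected paths, one at a time. Call a split a *repeat* if its feature occurred at an earlier exposed split. The left side of (7) is at most the number of repeats.

By (3), each split is a repeat with conditional probability at most $2RK\kappa$. The number of repeats is thus dominated by a binomial variable with mean $2mRK^2\kappa$. Since $RK^2\kappa=n^{-\varepsilon/2+o(1)}$, the Chernoff bound shows that (7) fails for $I$ with probability at most

$$
\big(4eRK^2\kappa/s\big)^{ms/2}\le n^{-\varepsilon ms/6}.
$$

The sum over all $I$ is at most $\sum_{m\ge1}(Tn^{-\varepsilon s/6})^m=o(1)$, by the choice of $c$.

### Ruling out certificates

Fix an outcome in which all trees are regular, (7) holds, and all but a fraction $n^{-\varepsilon/10}$ of the trees are good. Write $1_\ell(\mathbf u)$ for the indicator that $(\mathbf o,\mathbf u)$ reaches leaf $\ell$.

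For a good tree $t$, let $F_t$ be the indicator of $\operatorname{supp}\nu_t$. It depends only on the variables in $V_t$, and it is a sum of indicators of leaves of class $y$. Let $\mu_t$ be the marginal on $V_t$ of the distribution given by Lemma 2. Applied to the good trees, the Fact gives a pseudo-expectation of degree at least $4H$, which we restrict to the missing features. Since

$$
0\le1-F_t\le[\![\mathbf u_{V_t}\notin\operatorname{supp}\mu_t]\!]
$$

and $|V_t|\le H$, we have $\tilde{\mathbb E}[1-F_t]=0$. Now $1-F_t$ is the sum of the remaining leaf indicators, each with nonnegative pseudo-expectation. Hence

$$
\tilde{\mathbb E}1_\ell=0\quad\text{for every leaf }\ell\text{ of class }-y\text{ in a good tree}. \tag{9}
$$

Under any pseudo-expectation of degree at least $2d$, the values $\tilde{\mathbb E}1_\ell$ for one tree form a probability vector. So (4) and (9) imply

$$
\tilde{\mathbb E}[yG(\mathbf o,\cdot)]\ge(1-n^{-\varepsilon/10})\,n^{-\beta}-n^{-\varepsilon/10}n^{2\beta}>0. \tag{10}
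$$

Suppose that $-y$ has a $(D,L)$-certificate with $D+\log L\le H$. We walk down its search tree, updating $\tilde{\mathbb E}$. At a branching on $u_j$, the two children have indicators $(1\pm u_j)/2$.

- If one indicator has pseudo-expectation 1, move to that child and keep $\tilde{\mathbb E}$.
- Otherwise both have positive pseudo-expectation. Move to a child with at most half of the remaining terminal nodes. If $z$ is its indicator, replace $\tilde{\mathbb E}$ by $f\mapsto\tilde{\mathbb E}[zf]/\tilde{\mathbb E}z$. Because $z=z^2$, this is a pseudo-expectation of degree smaller by 2.

The second case occurs at most $\log L$ times, so the degree always remains at least $2H\ge\max\{D,2d+2\}$. If $f$ is an indicator of at most $d$ variables, then $0\le\tilde{\mathbb E}[zf]\le\tilde{\mathbb E}f$. The updates therefore preserve (9). They also preserve $\tilde{\mathbb E}[1-z]=0$ for the indicator $z$ of every branch already taken.

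At the terminal node, let $D'$ be the remaining degree. For such an indicator $z$, and for $|S|<D'/2$ and $|S'|\le D'/2$, Cauchy–Schwarz gives

$$
\big(\tilde{\mathbb E}[(1-z)\chi_S\cdot\chi_{S'}]\big)^2\le\tilde{\mathbb E}[1-z]=0 .
$$

Thus $\tilde{\mathbb E}[(1-z)f]=0$ whenever $\deg f<D'$. It follows that substituting the branching values does not change the pseudo-expectation of a polynomial of degree at most $D'$.

After that substitution, $-yG(\mathbf o,\cdot)$ is a sum of squares of polynomials of degree at most $D/2\le D'/2$. Hence $\tilde{\mathbb E}[yG(\mathbf o,\cdot)]\le0$, contradicting (10).

The leaf values entered only through their signs and (4), so the proof also applies to majority voting. □
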